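# Platoon Formation on a Common Path: Complexity, Approximation and Cost Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Trucks that drive closely together save fuel, but they have to wait for one another. Bouchery, Hezarkhani and Stauffer (2022) modeled this trade-off for $n$ trucks that enter a common path at different points and pay a common linear waiting penalty. They solved the problem in time $O(n^5)$ for affine traveling costs and unlimited platoon length, and left its general complexity open. First, still for unlimited length, we obtain the same bound for every concave cost, and $O(n^4)$ for affine costs. Second, we prove that the general problem is strongly NP-hard. This holds for every fixed length limit $L\ge 3$ and every fixed cost table in which the longest platoon is strictly the cheapest per truck. Third, we give an efficient polynomial time approximation scheme for all non-decreasing sub-additive costs. A fully polynomial scheme is impossible unless P = NP. Finally, we compute in polynomial time an allocation that covers the optimal cost and charges no coalition more than 6 times its own optimal cost, or 3 times when the traveling cost is concave.

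KEYWORDS: Platooning, Computational Complexity, Approximation Schemes, Cost Sharing.

## 1 Introduction

Fuel is a major expense in road freight. Platooning reduces it by letting trucks follow each other at short distance. Trucks rarely reach a highway at the right moment by chance, so someone has to decide which trucks wait and for whom. When they belong to different operators, the resulting cost must also be divided.

Bouchery et al. (2022) proposed a model of these decisions along one highway. Their main algorithmic result (their Theorem 2) is an $O(n^5)$ algorithm for the case where $k\ge1$ trucks traveling together pay $K+ck$ per unit of distance. Measured costs are not exactly affine, and platoons are limited in length. The authors therefore asked whether the general problem is polynomially solvable. They singled out two cases for further study: concave costs, and affine costs with a length limit.

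This article answers these questions. Concave costs are tractable. With affine costs and $K>0$, a limit of three trucks already makes the problem strongly NP-hard. Nevertheless, every cost function allowed by the model can be handled in polynomial time to any fixed accuracy. One of our tools also gives a cost allocation whose guarantee applies to all coalitions.

## 2 Literature Review and Contributions

Three streams of work are relevant: platoon planning, lot-sizing, and the aggregation of requests on a line.

In platoon planning, Larsson et al. (2015) prove NP-hardness when routes in a network have to be chosen. Boysen et al. (2018) study trucks with identical paths and time windows. Bhoopalam et al. (2020) give polynomial algorithms for special cases with two-truck platoons. Chen and Hall (2026) classify the complexity of ordering the vehicles within a given platoon. None of these models is the one studied here, whose difficulty comes from different entry points on one path.

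Bouchery et al. (2022) observe that their problem becomes a lot-sizing problem when time is reversed. For a common starting location, Anily et al. (2009) cover batch costs. Dynamic programs for nested schedules go back to Love (1972). Concavity alone does not make such models tractable: concave-cost flow in a grid and multi-echelon lot-sizing with intermediate demands are NP-hard when arc costs may vary (Ahmed et al., 2016; Zhao and Zhang, 2020). Our exchange argument for concave costs adapts the extreme-flow reasoning of Zangwill (1968) and exploits the uniform waiting rate.

With affine costs, the problem is offline message aggregation on a chain, for which Bienkowski et al. (2013) had already given a polynomial algorithm. With hard time windows in place of waiting costs, one obtains clique partitioning problems in interval graphs. Gijswijt et al. (2007) solve these by dynamic programming for a class of submodular costs. Nonner (2010) proves NP-hardness, and gives an approximation scheme, when a batch has constant capacity and pays its largest weight. This is the closest precedent for our Theorems 2 and 3. In our setting a reduction has no time windows with which to forbid groups, and our scheme needs no bound on capacity. Lu, Ren and Liu (2026) give constant competitive ratios for a capacitated online variant on the line in which each batch pays only its longest wait.

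Our contributions are compared with Bouchery et al. (2022) in Table 1.

| Setting | Bouchery et al. (2022) | This article |
|---|---|---|
| Affine cost, no length limit | $O(n^5)$ | $O(n^4)$ |
| Concave cost, no length limit | open | $O(n^5)$ |
| Fixed limit $L\ge3$, size $L$ strictly cheapest per truck | open | strongly NP-hard |
| Any non-decreasing sub-additive cost | integer program; heuristics without guarantee | efficient approximation scheme |
| Stability | exact, in the consecutive platooning game | factor 3 (concave) or 6, in the original game |

*Table 1: Summary of results*

The proofs use several standard ideas. These are the shifting technique (Hochbaum and Maass, 1985), the duality between planar flows and face labelings (Tutte, 1954), and shifted geometric distance classes, which Lu, Ren, Liu and Tang (2026), among others, use for online line aggregation.

## 3 Model Formulation

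We use the model of Bouchery et al. (2022). Let $N=\{1,\dots,n\}$ be the set of trucks. Truck $i$ enters the path at distance $d_i>0$ from the common destination, and its earliest arrival time there is $t_i$. A *schedule* gives each truck an arrival time $a_i\ge t_i$. Trucks with the same arrival time form a *platoon*. All data are rational.

**Traveling costs.** A group of $k$ trucks pays $f_k$, also written $f(k)$, per unit of distance. We assume that $f_0=0$ and that $f$ is non-decreasing and sub-additive. A platoon $S$ pays
$$Q_S=\int_0^\infty f\big(|\{i\in S: d_i>x\}|\big)\,dx. \tag{1}$$
We call $f$ *concave* if $f_{k+1}-f_k$ is non-increasing for $k\ge0$. This includes the affine case $f_k=K+ck$ for $k\ge1$, with $K,c\ge0$.

**Waiting costs.** Truck $i$ pays $p(a_i-t_i)$, where $p\ge0$. The least total cost of a platoon $S$ is thus
$$Z_S=Q_S+p\sum_{i\in S}\Big(\max_{j\in S}t_j-t_i\Big).$$

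**Problem 1.** *Given $(t_i,d_i)_{i\in N}$, $p$ and $f_1,\dots,f_n$, partition $N$ into platoons so as to minimize the sum of their costs $Z_S$.*

We write $C(S)$ for the optimal value when only the trucks of $S$ are present.

**Length limits.** Suppose that at most $L$ trucks may be physically linked, at costs given by a *table* $0<f_1\le\dots\le f_L$. Larger groups are split optimally, so Problem 1 is solved with the cost function
$$F_k=\min\{f_{k_1}+\dots+f_{k_s}:\ k_1+\dots+k_s=k,\ 1\le k_j\le L\}. \tag{2}$$
This function is non-decreasing and sub-additive (Bouchery et al., 2022, Lemma 1).

By (1), $Q$ is a monotone and sub-additive set function. Merging platoons that have the same arrival time therefore never increases the cost, which gives the first part of the next observation. The second part is immediate from (1).

**Observation 1.** *Problem 1 is equivalent to finding a cheapest schedule, and some cheapest schedule uses only times in $\{t_1,\dots,t_n\}$. Replacing $f_k$ by $f_k-ck$ lowers the cost of every schedule by the same amount $c\sum_i d_i$.*

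The proofs of the remaining results are collected in Appendix A.

## 4 Optimization Problem

We treat concave costs first, then length limits, and finally arbitrary costs.

### 4.1 A polynomial time algorithm for concave costs

Number the trucks so that $d_1\ge\dots\ge d_n$. Set $d_{n+1}=0$, and let *leg* $l$ be the stretch of length $\delta_l=d_l-d_{l+1}$ that starts at the entry point of truck $l$.

**Definition 1 (Eager schedule).** *A schedule is eager if $i<j$ and $t_j\le a_i$ imply $a_j\le a_i$.*

In an eager schedule, no truck lets pass a platoon that it could join.

**Lemma 1.** *If $f$ is concave, some optimal schedule with times in $\{t_1,\dots,t_n\}$ is eager.*

Let $\tau_1<\dots<\tau_I$ be the distinct values of the $t_i$, and choose $\tau_0<\tau_1$. For $0\le u<w\le I$, put
$$T_j(u,w)=\{i\ge j:\ \tau_u<t_i\le\tau_w\}.$$
For $0\le k<j$, let $V_j(u,w,k)$ be the least cost of an eager schedule of $T_j(u,w)$ with times in $\{\tau_{u+1},\dots,\tau_w\}$, given that $k$ further trucks from upstream belong to the platoon of time $\tau_w$. This cost consists of the waiting costs of $T_j(u,w)$ and the traveling costs, on legs $j,\dots,n$, of the platoons with times in $(\tau_u,\tau_w]$.

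**Theorem 1.** *We have $V_{n+1}\equiv0$. If $t_j\notin(\tau_u,\tau_w]$, then $V_j(u,w,k)=\delta_jf_k+V_{j+1}(u,w,k)$. Otherwise, $V_j(u,w,k)$ is the smaller of*
$$p(\tau_w-t_j)+\delta_jf_{k+1}+V_{j+1}(u,w,k+1) \tag{3}$$
*and*
$$\min_{v:\ t_j\le\tau_v<\tau_w}\Big\{p(\tau_v-t_j)+\delta_j(f_1+f_k)+V_{j+1}(u,v,1)+V_{j+1}(v,w,k)\Big\}. \tag{4}$$
*If $f$ is concave, then $C(N)=V_1(0,I,0)$, and Problem 1 can be solved with $O(n^5)$ arithmetic operations. If $f$ is moreover affine on $\{\kappa,\dots,n\}$ for some $\kappa\ge1$, then $O(\kappa n^4)$ operations suffice. In particular, the affine case takes $O(n^4)$ operations.*

### 4.2 Hardness under a length limit

Call a size $k\le L$ *efficient* if it minimizes the cost per truck $f_k/k$ over the table.

**Theorem 2.** *Fix a table $f_1,\dots,f_L$ whose efficient sizes have greatest common divisor $r\ge3$. Problem 1 with the cost function (2) is strongly NP-hard, even for $p=1$. It has no fully polynomial time approximation scheme unless P = NP.*

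The table is not part of the input, so the reduction uses nothing but the times and entry points of the trucks. Counting trucks modulo $r$ turns a schedule into a flow in the time–distance grid. Periodic patterns of trucks along selected grid lines then make prescribed flow values cheap. An averaging argument shows that leaving these lines cannot save enough to matter.

**Corollary 1.** *Fix a table with $f_L/L<f_k/k$ for all $1\le k<L$. Problem 1 with the cost function (2) is polynomially solvable if $L\le2$ and strongly NP-hard if $L\ge3$. The hypothesis holds for every concave table that is not proportional to $k$, and in particular for $f_k=K+ck$ with $K>0$.*

The polynomial half is the familiar reduction to matching. The other half shows that, unless P = NP, the algorithm of Bouchery et al. (2022) has no polynomial extension to affine costs with length limits.

### 4.3 An approximation scheme for general costs

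Bouchery et al. (2022) recommend the zero-inventory-ordering (ZIO) heuristic. It returns the best partition into groups that are consecutive in the order of the $t_i$. It performs very well in their experiments, but it has no constant guarantee, even for affine costs.

**Example 1.** Let $M\ge2$, $p=1/M^2$ and $f_k=1$ for all $k\ge1$. There is one far truck, with $d_i=1$, at each time $2,4,\dots,2M$. There are $M^2$ near trucks, with $d_i=1/M$, at each time $3,5,\dots,2M-1$. Grouping all far trucks and letting no near truck wait costs less than $3$.

In a ZIO solution, either two successive far trucks lie in different platoons, or the near trucks between them pay at least $1$ for waiting. The ZIO cost is therefore at least $M\ge n^{1/3}$. △

The example suggests separating trucks whose distances are very different. Our scheme does this first. It then cuts each distance band into consecutive time blocks, as ZIO does, but allows a bounded number of platoons per block instead of one.

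**Theorem 3.** *Let $\varepsilon\in(0,1]$. For every instance of Problem 1, with any non-decreasing sub-additive $f$ given in the input, a schedule of cost at most $(1+\varepsilon)C(N)$ can be computed in time $2^{2^{O(1/\varepsilon)}}$ times a polynomial in the input size. The polynomial does not depend on $\varepsilon$.*

Through (2), the theorem covers length limits that are part of the input. By Theorem 2, the dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

## 5 Cooperative Platooning Games and Cost Sharing

The core of the platooning game $(N,C)$ may be empty. Bouchery et al. (2022, Theorem 3) therefore give a core allocation of a consecutive game built on the ZIO heuristic. That allocation distributes the ZIO cost, so in Example 1 it charges the grand coalition more than $n^{1/3}C(N)/3$. The distance bands behind Theorem 3 yield a constant factor in the original game. We write $\varphi(S)=\sum_{i\in S}\varphi_i$.

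**Theorem 4.** *Let $m\ge1$ be an integer. Put $\alpha=(1+1/m)^{m+1}$ if $f$ is concave, and $\alpha=2(1+1/m)^{m+1}$ otherwise. In time polynomial in $m$ and the input size, one can compute $\varphi\ge0$ such that*
$$\varphi(N)\ge C(N)\qquad\text{and}\qquad \varphi(S)\le\alpha\, C(S)\quad\text{for all }S\subseteq N.$$

For $m=5$ the two factors are below $3$ and $6$, and they tend to $\mathrm e$ and $2\mathrm e$ as $m$ grows. After rescaling, $\varphi$ pays exactly for the schedule of Theorem 3 and charges each coalition at most $(1+\varepsilon)\alpha\,C(S)$.

We do not claim that these factors are optimal, but no factor below $2$ works for all costs. Take $L+1$ identical trucks with $d_i=1$ and $f_k=\lceil k/L\rceil$. Summing the constraints of the coalitions of size $L$ gives $\alpha\ge2L/(L+1)$.

## 6 Application and Insights

Bouchery et al. (2022, Table 2) calibrate two cost tables from published fuel measurements. The corresponding costs per truck appear in Table 2.

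| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f^1_k/k$ | 2 | 1.877 | 1.87 | 1.8665 | 1.8644 |
| $f^2_k/k$ | 2 | 1.9637 | 1.9606 | 1.95905 | 1.95812 |

*Table 2: Calibrated costs per truck and kilometer*

Both rows decrease strictly, so Corollary 1 applies.

**Observation 2.** *For both calibrated tables, exact planning is polynomial for $L=2$ and strongly NP-hard for $L=3,4,5$.*

The hard instances have many entry points. The next result, a direct extension of Theorem 1 of Bouchery et al. (2022), shows that this is necessary unless P = NP.

**Proposition 1.** *If the $d_i$ take $J$ distinct values, Problem 1 can be solved with $(n+1)^{O(J)}$ arithmetic operations.*

Their Port of Rotterdam setting has two entry points, so it is polynomially solvable under any length limit.

## 7 Conclusions

Platoon formation on a common path is strongly NP-hard, admits an efficient approximation scheme, and is polynomially solvable for concave costs without a length limit. Its cost can always be shared so that no coalition is overcharged by more than a constant factor.

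Three questions remain. First, Theorem 2 does not classify tables with $L\ge3$ whose efficient sizes have greatest common divisor $1$ or $2$. Second, the dependence on $\varepsilon$ in Theorem 3 is too large for practical use. Third, the best stability factor for general costs lies between $2$ and $2\mathrm e$, and we do not know its value.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Among the optimal schedules with times in $\{t_1,\dots,t_n\}$, take one that minimizes $\sum_i a_i$. Suppose that it is not eager. Then there are a truck $j$ and a time $\tau$ with $t_j\le\tau<a_j$ such that $H=\{i<j:a_i=\tau\}$ is non-empty. Put $\eta=|H|$. For $l\ge j$, let $x_l\ge\eta$ and $y_l\ge1$ be the sizes, on leg $l$, of the platoons of times $\tau$ and $a_j$.

Moving $j$ to time $\tau$ changes the cost by
$$\Delta_1=-p(a_j-\tau)+\sum_{l\ge j}\delta_l\big[(f_{x_l+1}-f_{x_l})-(f_{y_l}-f_{y_l-1})\big].$$
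Alternatively, move all of $H$ to time $a_j$. On the legs $l<j$ this merges two platoons, which does not increase the cost. The change is therefore
$$\Delta_2\le\eta p(a_j-\tau)+\sum_{l\ge j}\delta_l\big[(f_{y_l+\eta}-f_{y_l})-(f_{x_l}-f_{x_l-\eta})\big].$$
Concavity gives
$$f_{y_l+\eta}-f_{y_l}\le\eta(f_{y_l}-f_{y_l-1}),\qquad f_{x_l}-f_{x_l-\eta}\ge\eta(f_{x_l+1}-f_{x_l}).$$
Hence $\Delta_2\le-\eta\Delta_1$. Optimality gives $\Delta_2\ge0$, so $\Delta_1\le0$. The first move thus yields an optimal schedule with a smaller $\sum_i a_i$, a contradiction. ∎

### A.2 Proof of Theorem 1

If $t_j\notin(\tau_u,\tau_w]$, only the $k$ upstream trucks use leg $j$, and $T_j(u,w)=T_{j+1}(u,w)$. This gives the first formula.

Otherwise, consider the time given to truck $j$. If it is $\tau_w$, then $j$ becomes one more upstream truck and places no further restriction on the others. This gives (3).

Suppose instead that it is $\tau_v<\tau_w$. Eagerness forces every truck of $T_{j+1}(u,v)$ to be scheduled by $\tau_v$, and every truck of $T_{j+1}(v,w)$ is necessarily scheduled after $\tau_v$. The schedule thus splits into two eager schedules, with $1$ and $k$ upstream trucks respectively. Conversely, any two such schedules combine with $a_j=\tau_v$ into an eager one. Indeed, trucks of the first set are scheduled no later than $j$ and the second set, and trucks of the second set have $t_i>\tau_v$. This gives (4).

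The value $V_1(0,I,0)$ is the least cost of an eager schedule with times among the $t_i$. For concave $f$ it equals $C(N)$ by Lemma 1. There are $O(n^4)$ states, and each takes $O(n)$ operations.

If $f$ has slope $c$ on $\{\kappa,\dots,n\}$, replace $f_k$ by $f_k-ck$, as Observation 1 permits. The new function is constant from $\kappa$ on, so all values $k\ge\kappa$ can share one state. This leaves $O(\kappa n^3)$ states. ∎

### A.3 Proof of Theorem 2

**Costs modulo $r$.** Let $c=\min_{k\le L}f_k/k$. Fix a positive integer $\lambda$ that clears the denominators of $c,f_1,\dots,f_L$, and set $g_k=\lambda(F_k-ck)$. The function $g$ is non-negative, integral and sub-additive. It vanishes exactly on the sums of efficient sizes. These sums are multiples of $r$, and they include all sufficiently large multiples of $r$.

For $z\in\mathbb Z_r$, let $h(z)\in\{0,\dots,r-1\}$ be the representative of $z$, and let
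$$G(z)=\min\{g_k:\ k\ge0,\ k\equiv z\}.$$
Both $h$ and $G$ are sub-additive, vanish at $0$, and are positive integers elsewhere. If $k'$ attains $G(z)$, then $g_k\le g_{k'}+g_{k-k'}=G(z)$ for all large $k\equiv z$. We can therefore fix a positive multiple $\nu$ of $r$ such that
$$g_k=G(k\bmod r)\qquad\text{for all }k\ge\nu-r. \tag{5}$$

Consider the grid $\mathbb Z^2$ with horizontal arcs $(x,y)\to(x+1,y)$ and vertical arcs $(x,y)\to(x,y-1)$. A *flow* is a finitely supported map $\xi$ from the arcs to $\mathbb Z_r$. We write $\partial\xi$ for outflow minus inflow, and call $\xi$ a *circulation* if $\partial\xi=0$. The cost of a flow is $\|\xi\|=\sum_e\gamma_e(\xi_e)$, where $\gamma_e=h$ on horizontal arcs and $\gamma_e=G$ on vertical arcs. An arc lies *in* a square if both its ends do.

**Step 1: Schedules and flows.** Let $X,\Omega\ge0$ be integers, and let $\beta:\mathbb Z^2\to\mathbb Z_r$ vanish outside the square $\{0,\dots,X\}^2$. We define an instance $\mathcal I(X,\Omega,\beta)$ with $p=1$. Each point $(x,y)$ of the square contributes $\nu+h(\beta(x,y))$ trucks, said to be of row $y$, with
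$$t_i=x,\qquad d_i=\lambda(y+\Omega+1).$$
The *reduced cost* of a schedule is its cost minus $c\sum_i d_i$.

**Lemma 2.** *(a) If a flow $\xi$ with $\partial\xi=\beta$ is supported in the square, then some schedule has reduced cost $\|\xi\|$. (b) If some schedule has reduced cost at most $\Omega$, then some flow $\xi$ with $\partial\xi=\beta$ has $\|\xi\|\le\Omega$.*

*Proof.* By Observation 1, it suffices to consider schedules with times in $\{0,\dots,X\}$. Let $P(x,y)$ count the trucks of row $y$ with $t_i\le x<a_i$. Let $D(x,y)$ count the trucks of rows at least $y$ with $a_i=x$. Then $P(-1,y)=P(X,y)=D(x,X+1)=0$, and at each point of the square
$$P(x,y)-P(x-1,y)+D(x,y)-D(x,y+1)=\nu+h(\beta(x,y)). \tag{6}$$
The reduced cost equals
$$\sum_{x,y}P(x,y)+\sum_x\sum_{y\ge1}g_{D(x,y)}+(\Omega+1)\sum_x g_{D(x,0)}. \tag{7}$$

(a) Let $e$ be the horizontal arc leaving $(x,y)$. Delay $h(\xi_e)$ of the trucks of $(x,y)$ by one time unit, and do not delay the others. Then $P(x,y)=h(\xi_e)$. By (6) and downward induction on $y$, $D(x,y)$ is congruent to the flow on the vertical arc leaving $(x,y)$. For $y=0$ that flow is zero. Since $D(x,y)\ge\nu-r$, equations (5) and (7) give reduced cost $\|\xi\|$.

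(b) By (7), every $g_{D(x,0)}$ is zero, so $D(x,0)\equiv0$. For each point $(x,y)$ of the square, put $P(x,y)\bmod r$ on the horizontal arc leaving it and $D(x,y)\bmod r$ on the vertical arc leaving it. Put zero elsewhere. No flow leaves the square, so (6) gives $\partial\xi=\beta$. Finally, $\|\xi\|$ is at most (7). ∎

**Step 2: A hard circulation problem.** A *list system* on the square $\{0,\dots,\sigma\}^2$ assigns a non-empty set $\Lambda_e\subseteq\mathbb Z_r$ to each arc, subject to two conditions. Arcs not in the square have the list $\{0\}$. The list of a vertical arc is a singleton or all of $\mathbb Z_r$. The lists in the square are given explicitly.

**Lemma 3.** *For fixed $r\ge3$, it is NP-hard to decide whether a list system admits a circulation $\psi$ with $\psi_e\in\Lambda_e$ for all $e$.*

*Proof.* In three-dimensional matching, we are given disjoint sets $U_1,U_2,U_3$ of equal size and a set of triples in $U_1\times U_2\times U_3$. We must decide whether some of the triples cover each element exactly once. This is NP-complete even if the incidence graph is planar and every element lies in at most three triples (Dyer and Frieze, 1986).

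A planar graph of maximum degree at most four can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint grid paths (Tamassia and Tollis, 1989). Draw the incidence graph in this way and magnify the drawing by $3$. If a path is entirely vertical, replace its second arc by the other three sides of the unit cell on its east side. The two new vertices lie on no magnified grid line, so the paths remain internally disjoint. Every path now has a horizontal arc. Let $\{0,\dots,\sigma\}^2$ contain the drawing.

Put $b_1=b_2=1$ and $b_3=-2$. Let $\beta^0$ equal $-b_j$ at the elements of $U_j$, and zero elsewhere. Orient each path from its triple to its element. If that element is in $U_j$, give one horizontal arc of the path the list $\{0,b_j\}$, or $\{0,-b_j\}$ if the arc points against the path. Give the other arcs of the path the list $\mathbb Z_r$, and give arcs on no path the list $\{0\}$.

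Consider a flow with $\partial\xi=\beta^0$ that respects the lists. It carries a constant value, $0$ or $b_j$, along each path. The non-empty proper sub-sums of $(1,1,-2)$ are $\pm1$ and $\pm2$, none of which is zero modulo $r$. Conservation at a triple therefore forces it to use all three of its paths or none. In the first case we call it chosen.

An element of $U_j$ that lies in $k\le3$ chosen triples satisfies $(k-1)b_j\equiv0$. Thus $k\ge1$ for every element, and $k=1$ for the elements of $U_1$. Exactly $|U_1|$ triples are chosen and they cover all elements, so they cover each element once. Conversely, an exact cover gives such a flow.

The values of $\beta^0$ sum to zero. Routing along a spanning tree of the square therefore gives a flow $\xi^0$ supported in the square with $\partial\xi^0=\beta^0$. Replacing each $\Lambda_e$ by $\Lambda_e-\xi^0_e$ gives the required list system. ∎

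**Step 3: Encoding the lists.** For each arc $e$ we choose a *pattern* $q_e(1),\dots,q_e(r)\in\mathbb Z_r$ such that the function
$$w_e(z)=\sum_{j=1}^r\gamma_e\big(z+q_e(j)\big)$$
attains its minimum exactly on $\Lambda_e$.

- If $\Lambda_e=\{z_0\}$, take $q_e(j)=-z_0$ for all $j$.
- If $\Lambda_e=\mathbb Z_r$, take each residue once. Then $w_e$ is constant.
- Otherwise $e$ is horizontal. Let $\chi$ be the indicator function of $\mathbb Z_r\setminus\Lambda_e$. Take the residue $-z$ exactly $\mu(z)=1+\chi(z-1)-\chi(z)$ times. These multiplicities are non-negative and sum to $r$. The difference $h(y)-h(y-1)$ equals $1-r$ for $y=0$ and $1$ otherwise, so
$$w_e(z)-w_e(z-1)=r-r\mu(z)=r\big(\chi(z)-\chi(z-1)\big).$$
Hence $w_e-r\chi$ is constant.

Let $\omega=\sum_e\min_z w_e(z)$. Arcs not in the square have the zero pattern, so $\omega=O(\sigma^2)$. For a circulation $\psi$, the integer $\sum_e w_e(\psi_e)$ equals $\omega$ if $\psi$ respects the lists, and is at least $\omega+1$ otherwise.

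Put $M=\omega(\omega+1)+1$ and magnify the grid by $rM$. Each original, or *coarse*, arc $e$ becomes a path of $rM$ *fine* arcs. Define a fine flow $q$ by repeating the pattern of $e$ exactly $M$ times along this path, with $q=0$ on all other fine arcs. The reduction outputs $\mathcal I(X,\Omega,\beta)$ with
$$X=\sigma rM,\qquad\Omega=M\omega,\qquad\beta=\partial q.$$
The number of trucks and all numerical data are polynomially bounded in $\sigma$.

**Step 4: Correctness.** Suppose that a circulation $\psi$ respects the lists. Add $\psi_e$ to $q$ along the path of each coarse arc $e$. The resulting flow $\xi$ is supported in the square and satisfies $\partial\xi=\beta$ and $\|\xi\|=M\omega$. By Lemma 2(a), some schedule has reduced cost $\Omega$.

Now suppose that no circulation respects the lists, but that some schedule has reduced cost at most $\Omega$. Take $\xi$ from Lemma 2(b). Then $\xi-q$ is a finitely supported circulation in the plane grid, and hence a finite combination of boundaries of cells. That is, there is a finitely supported labeling $\pi$ of the fine cells by $\mathbb Z_r$ such that every fine arc $e$ satisfies
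$$\xi_e-q_e=\pi(\text{cell to the left of }e)-\pi(\text{cell to the right of }e). \tag{8}$$

Divide each coarse cell into $M\times M$ *boxes* of $r\times r$ fine cells. Index the boxes by their column $u$ and row $v$ within the coarse cell. Call $(u,v)$ *clean* if, in every coarse cell, $\pi$ is constant on box $(u,v)$.

The flow $q$ vanishes on arcs that separate two cells of the same box. So if $\pi$ is not constant on a box, one of these arcs has $\xi_e\ne0$ and costs at least $1$. Consequently, at most $M\omega$ of the $M^2$ pairs are not clean.

Let $A_u$ be the total cost under $\xi$ of the horizontal fine arcs in the box columns of index $u$. Let $B_v$ be the total cost of the vertical fine arcs in the box rows of index $v$. Then $\|\xi\|=\sum_uA_u+\sum_vB_v$.

Fix a clean pair $(u,v)$. Label each coarse cell by the value of $\pi$ on its box $(u,v)$, and let $\psi_e$ be the label to the left of the coarse arc $e$ minus the label to its right. This defines a coarse circulation $\psi$.

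Take a horizontal coarse arc $e$ and $j\in\{1,\dots,r\}$. Start at the top cell of the $j$-th fine column of the box $(u,v)$ above $e$, and walk down to the corresponding cell of the box $(u,v)$ below $e$. The walk crosses exactly one fine arc that lies on a coarse arc, and the value of $q$ there is $q_e(j)$. By (8), the values of $\xi$ on the crossed arcs sum to $\psi_e+q_e(j)$. By sub-additivity, these arcs cost at least $h(\psi_e+q_e(j))$.

Walks for different pairs $(e,j)$ cross disjoint sets of arcs, all counted in $A_u$. Hence $A_u\ge\sum_{e\text{ horizontal}}w_e(\psi_e)$. Horizontal walks and the sub-additivity of $G$ give $B_v\ge\sum_{e\text{ vertical}}w_e(\psi_e)$ in the same way. Since $\psi$ violates some list, $A_u+B_v\ge\omega+1$.

Summing over the clean pairs, we obtain
$$M\|\xi\|=\sum_{u,v}(A_u+B_v)\ge(M^2-M\omega)(\omega+1).$$
Thus $\|\xi\|\ge(M-\omega)(\omega+1)=M\omega+1$, a contradiction. This proves strong NP-hardness.

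By (7), the optimal reduced cost is an integer. The optimal total cost is polynomially bounded. A fully polynomial scheme would therefore decide in polynomial time whether the optimal reduced cost is at most $\Omega$. ∎

### A.4 Proof of Corollary 1

The only efficient size is $L$, so Theorem 2 applies when $L\ge3$. For $L=1$ the function $F$ is linear, and it is optimal that nobody waits.

For $L=2$ we have $F_k=\lfloor k/2\rfloor f_2+(k\bmod2)f_1$. Sort a platoon by non-increasing distance and cut it into consecutive pairs, possibly followed by a single truck. This preserves the traveling cost on every leg and does not increase the waiting cost. A maximum weight matching for the weights $Z_{\{i\}}+Z_{\{j\}}-Z_{\{i,j\}}$ therefore solves the problem.

Finally, a concave table satisfies $f_k\ge kf_L/L$. Equality at some $0<k<L$ forces equality for all $k$. ∎

### A.5 Distance bands

The next two proofs share a construction. Fix a rational $\rho>1$ and an integer $m\ge1$. The *level* of truck $i$ is $\ell_i=\lceil\log_\rho d_i\rceil$. For $S\subseteq N$ and $\ell\in\mathbb Z$, put
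$$n_S(\ell)=|\{i\in S:\ell_i\ge\ell\}|,\qquad Y_\ell(S)=(\rho^\ell-\rho^{\ell-1})f(n_S(\ell)).$$
When each $d_i$ is rounded up to $\rho^{\ell_i}$, the traveling cost of $S$ becomes $Q'_S=\sum_\ell Y_\ell(S)$. The cost (1) is monotone and homogeneous in the distances, so
$$Q_S\le Q'_S=\sum_{\ell\in\mathbb Z}Y_\ell(S)\le\rho\,Q_S. \tag{9}$$
For a *shift* $s\in\{0,\dots,m-1\}$, the *bands* are the sets $\{i:\ell\le\ell_i<\ell+m\}$ with $\ell\equiv s\pmod m$. We call $\ell$ the *base* of the band. Every integer is a base for exactly one shift.

### A.6 Proof of Theorem 3

If $p=0$, a single platoon is optimal. If $f_1=0$, then $f\equiv0$ and nobody needs to wait. We may thus assume $f_1>0$ and, after rescaling time, $p=1$. We may also assume that $1/\varepsilon$ is an integer. We obtain the ratio $(1+\varepsilon)^4(1+3\varepsilon)$, which suffices after dividing $\varepsilon$ by a constant. Put
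$$\rho=1+\varepsilon,\qquad m=\varepsilon^{-2},\qquad B=\rho^m\le \mathrm e^{1/\varepsilon},\qquad R=\lceil B/\varepsilon^2\rceil.$$

**Step 1: Separating the bands.** Round the distances, and split each platoon $S$ of an optimal solution according to the bands. Waiting costs do not increase. Consider the part of $S$ in the band with base $\ell$. On each level $\ell'$ of that band it pays at most $Y_{\ell'}(S)$. On all lower levels together it pays at most
$$\rho^{\ell-1}f(n_S(\ell))=Y_\ell(S)/\varepsilon.$$
Averaged over the shifts, the extra cost for $S$ is at most $Q'_S/(m\varepsilon)=\varepsilon Q'_S$. By (9), for some shift the optimal costs of the rounded bands sum to at most $(1+\varepsilon)^2C(N)$.

We try all shifts and treat each non-empty band separately. Restoring the true distances and taking the union of the schedules cannot increase the cost.

From now on we work in one rounded band and write $Q$ for its traveling cost. After absorbing the factor $\rho^\ell$ into $f$, we have
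$$f_{|S|}\le Q_S\le Bf_{|S|}. \tag{10}$$
In particular, the optimal cost $\mathrm{OPT}$ of the band is at most $nBf_1$.

**Step 2: Cutting time into blocks.** A *block* is the set of trucks of the band whose $t_i$ lie in a given interval. We claim that the band can be partitioned into blocks, each scheduled with at most $R$ platoons, at total cost at most $(1+\varepsilon)^2\mathrm{OPT}$.

Say that truck $i$ is *pending* at time $t$ if $t_i\le t<a_i$. Take an optimal schedule, and let $P(t)$ be its number of pending trucks. Its waiting cost is $\int P(t)\,dt$.

Scan its platoons in order of time, keeping an initially empty reserve. At the time $\tau$ of a platoon, add its trucks to the reserve. If the reserve then has at least $\varepsilon P(\tau)$ trucks, schedule all of them at $\tau$ and empty it. This happens in particular at the last platoon, where $P(\tau)=0$.

The procedure only merges platoons, so the traveling cost does not increase. The function $P$ does not decrease between successive platoon times, so the reserve never holds more than $\varepsilon P(t)$ trucks in between. The waiting cost therefore grows by a factor of at most $1+\varepsilon$. Moreover, at the time of each new platoon $S$, at most $|S|/\varepsilon$ trucks are pending.

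Number the new platoons in order of time, and mark those in one residue class modulo $R$. Move each truck that is pending at the time of some marked platoon to the first such platoon. Waiting does not increase, and removing trucks from a platoon does not increase its traveling cost. By sub-additivity and (10), a marked platoon $S$ pays at most
$$(B/\varepsilon)f_{|S|}\le(B/\varepsilon)Q_S$$
extra. For the best residue class, the total extra cost is at most a fraction $B/(\varepsilon R)\le\varepsilon$ of the traveling cost. No truck is now pending at a marked time. Cutting at these times proves the claim.

**Step 3: Solving a block.** We describe a procedure that returns a schedule for any non-empty block. If the block has a *reference* schedule with at most $R$ platoons and cost $Z^*\le4nBf_1$, the returned cost is at most $(1+3\varepsilon)Z^*$. The blocks of Step 2 satisfy this condition. We may assume that each reference platoon is scheduled at the largest $t_i$ of its members.

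*Candidate times.* We try $Z=2^jf_1$ for $0\le j\le\lceil\log_2(4nB)\rceil$. Since $Z^*\ge f_1$, one of these values satisfies $Z^*\le Z\le2Z^*$. For each $k\in\{1,2,4,\dots\}$ with $k\le n$, put $\Delta_k=2Z/k$. Let $\mathcal T_k$ be the set of values $t$ among the $t_i$ of the block such that at least $k/2$ trucks of the block have $t_i\in[t-\Delta_k,t]$. Round the elements of $\mathcal T_k$ up to multiples of $\varepsilon\Delta_k/(4R)$, and call the results candidates.

For the right $Z$, fewer than $k/2$ trucks wait more than $\Delta_k$ in the reference schedule. This has two consequences.

- A reference platoon $S$ with $k\le|S|<2k$ has its time in $\mathcal T_k$. Delaying it to the corresponding candidate costs at most $2k\cdot\varepsilon\Delta_k/(4R)=\varepsilon Z/R$.
- Every $t\in\mathcal T_k$ is within $\Delta_k$ of the time of a reference platoon, because one of the trucks counted for $t$ waits at most $\Delta_k$. So $R$ intervals of length $2\Delta_k$ cover $\mathcal T_k$, and $k$ yields at most $R(8R/\varepsilon+2)$ candidates.

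We discard any $Z$ for which some $k$ yields more candidates than this.

*Candidate capacities.* Let $\Theta$ consist of $0$ and the numbers
$$\max\{k\le n:f_k\le(1+\varepsilon)^jf_1\},\qquad j=0,1,2,\dots$$
Since $f_n\le nf_1$, we have $|\Theta|=O(\varepsilon^{-1}\log 2n)$. For every $k\le n$ there is a $\theta\in\Theta$ with $\theta\ge k$ and $f_\theta\le(1+\varepsilon)f_k$.

*Assignment.* A *guess* lists at most $R$ platoons. It gives each platoon $S$ a candidate time $\tau_S$, and a capacity $\theta_{S,\ell}\in\Theta$ for each of the $m$ levels of the band. For each guess, we assign the trucks to platoons with $\tau_S\ge t_i$ so as to minimize waiting, subject to $n_S(\ell)\le\theta_{S,\ell}$.

This is an integral minimum cost flow problem. Truck $i$ supplies one unit and has an arc of cost $\tau_S-t_i$ to the node $(S,\ell_i)$ whenever $\tau_S\ge t_i$. The node $(S,\ell)$ has one outgoing arc, of capacity $\theta_{S,\ell}$. This arc leads to $(S,\ell-1)$, or to the sink if $\ell$ is the base. We return the cheapest schedule found over all $Z$ and all guesses, or the schedule without waiting if no guess is feasible.

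One guess consists of the rounded times and rounded counts $n_S(\ell)$ of the reference platoons. The reference assignment is feasible for it, so the computed waiting cost exceeds that of the reference by at most $\varepsilon Z\le2\varepsilon Z^*$. The cost $Q_S$ is a non-negative combination of the $m$ values $f(n_S(\ell))$, with coefficients independent of $S$. So the computed traveling cost is at most $1+\varepsilon$ times that of the reference. The total is at most $(1+3\varepsilon)Z^*$.

**Step 4: Combining the blocks.** Run Step 3 on all $O(n^2)$ blocks. Choose the cheapest partition of the band into blocks by a shortest path computation. Steps 1–3 give the announced ratio.

The number of guesses per block is $\big((R/\varepsilon)\log 2n\big)^{O(Rm)}$. We have $Rm=2^{O(1/\varepsilon)}$, and $(\ln x)^y\le y^yx$ for $x,y\ge1$. The number of guesses is therefore at most $2^{2^{O(1/\varepsilon)}}n$. All other work, and the bit length of all numbers, is polynomial in $R$, $m$ and the input size. ∎

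### A.7 Proof of Theorem 4

We use the following result of Gopaladesikan et al. (2012). In an economic lot-sizing game with concave non-decreasing ordering costs and linear holding costs, a core allocation exists and can be computed in polynomial time. In such a game each player has a demand in each period, and a coalition pays the optimal lot-sizing cost of its total demand.

Suppose first that $f$ is concave. Form the bands of A.5 with $\rho=1+1/m$. In a band with base $\ell$, raise all distances to $\rho^{\ell+m-1}$. After reversing time, the platooning game of this band is an economic lot-sizing game. Its periods are the distinct $t_i$, each truck has one unit of demand, waiting is holding, and an order of size $k$ costs $\rho^{\ell+m-1}f_k$. Compute a core allocation of this game. It is non-negative because the game is monotone.

Let $\varphi^s$ collect these allocations over the bands of shift $s$, and let $\varphi$ be the average of the $m$ vectors $\varphi^s$. Raising distances and separating bands cannot lower the optimal cost. Hence $\varphi^s(N)\ge C(N)$ for all $s$, and so $\varphi(N)\ge C(N)$.

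Now fix $S\subseteq N$. Take an optimal partition of $S$ and split its platoons according to the bands. By the core inequalities, $\varphi^s(S)$ is at most the cost of the resulting partition under the raised distances. Splitting does not increase waiting. The part of a platoon $T$ in the band with base $\ell$ has traveling cost at most
$$\rho^{\ell+m-1}f(n_T(\ell))=m\rho^mY_\ell(T).$$
Summing over the bands and averaging over the shifts gives at most $\rho^mQ'_T\le\rho^{m+1}Q_T$, by (9). Therefore $\varphi(S)\le\rho^{m+1}C(S)$.

For general $f$, let $\hat f$ be its least concave majorant on $\{0,\dots,n\}$. It is non-decreasing, and $\hat f_0=0$. For each $k\ge1$, monotonicity and sub-additivity give
$$f_j\le\lceil j/k\rceil f_k\le(1+j/k)f_k\qquad\text{for all }j.$$
The right-hand side is affine in $j$, so it also bounds $\hat f_j$. Taking $j=k$ gives $\hat f_k\le2f_k$. The game $\hat C$ defined by $\hat f$ thus satisfies $C\le\hat C\le2C$. Applying the concave case to $\hat C$ completes the proof. ∎

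### A.8 Proof of Proposition 1

List the trucks of each entry point by non-decreasing $t_i$. If $i$ precedes $j$ in a list and $a_i>a_j$, exchanging their scheduled times is feasible and leaves the cost unchanged. So some optimal schedule serves each list in order. Its platoons, taken in order of time, each consist of the next few trucks, possibly none, of each list.

Build an acyclic graph whose nodes are the vectors $(k_1,\dots,k_J)$ of numbers of trucks already served from the lists. Join $k$ to $k'$ whenever $k\le k'$ componentwise and $k\ne k'$. Give this arc the length $Z_S$, where $S$ is the set of trucks served in between. Every path from the zero vector to the full vector describes a partition of $N$, and an optimal partition is among them. The graph has at most $(n+1)^{2J}$ arcs, so a shortest path is found within the stated bound. ∎
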